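# How Much Faster than Consensus ADMM Can Reduced Consensus ALADIN Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Wang proposed Reduced Consensus ALADIN as a faster alternative to Consensus ADMM. We determine, up to constant factors, how large this gain can be on a convex problem. Iterations are counted from the worst initial point within unit distance of the primal-dual solution set. Suppose that Reduced Consensus ALADIN reaches accuracy $\epsilon$ in $K$ iterations. For quadratic objectives, Consensus ADMM with the same penalty reaches accuracy $3\epsilon$ in $O(K+\log(1/\epsilon))$ iterations. For general convex objectives, we prove that the worst case is $\Theta(K\log(1/\epsilon))$. The main result is a family of smooth, strongly convex problems with two agents and $n$ variables, each having one non-quadratic term in three variables. With the standard penalty, Reduced Consensus ALADIN solves these problems exactly in $n$ iterations from every initial point. Consensus ADMM, with any fixed penalty and any fixed relaxation $\alpha\le 1-C/n$, has a trajectory whose error decreases only by a factor $1-O(\alpha/n)$ per iteration. Here $C$ is an absolute constant.

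## I. Introduction

In distributed consensus optimization (DC), $N$ agents solve

$$
\min_{x_i,z\in\mathbb R^n}\ \sum_{i=1}^N f_i(x_i)\qquad \text{s.t.}\quad x_i=z\ \ |\,\lambda_i. \tag{1}
$$

Here $\lambda_i$ is the multiplier of the $i$-th constraint. We assume throughout that the $f_i$ are closed, proper and convex, and that (1) has a primal-dual solution.

A standard method for DC is Consensus ADMM [2]. Starting from ALADIN [3], Du and Wang [1] derived the Consensus ALADIN family. Its first-order member, Reduced Consensus ALADIN, has the same local subproblems and the same upload cost as Consensus ADMM. They analyze its convergence, observe that it outperforms Consensus ADMM in an experiment, and argue in their appendix that it makes better use of dual information. Further convergence results appear in [4], [5].

Reduced Consensus ALADIN is an instance of Peaceman–Rachford splitting [6], called FedSplit in federated learning [7]. Consensus ADMM takes exactly half of its step [8]. Peaceman–Rachford splitting is often reported to be the faster method when it converges [9], and the known rates suggest a factor of two. For $\mu$-strongly convex objectives with $L$-Lipschitz gradients and the standard penalty $\rho=\sqrt{\mu L}$, the two contraction factors are

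$$
q=\frac{\sqrt{L/\mu}-1}{\sqrt{L/\mu}+1}\qquad\text{and}\qquad \frac{1+q}{2}.
$$

Giselsson and Boyd [10] proved bounds of this form and their tightness; see also [11], [12]. These results compare worst cases over a class of problems. They do not limit the gain on a particular problem, where Reduced Consensus ALADIN may be much faster than its class bound. We therefore study the following question:

*On one fixed convex DC problem, how many iterations of Consensus ADMM can Reduced Consensus ALADIN save?*

**Contribution:** Let $K$ be the number of iterations that Reduced Consensus ALADIN needs for accuracy $\epsilon$, from the worst initial point within unit distance of the solution set.

1. On every convex problem, Consensus ADMM with the same penalty reaches accuracy $3\epsilon$ within $18K\lceil\log_2(1/\epsilon)\rceil$ iterations (Theorem 1).
2. We construct two-agent problems with $\sqrt{L/\mu}=n-1$ on which Reduced Consensus ALADIN, with $\rho=\sqrt{\mu L}$, terminates in $n$ iterations from every initial point (Theorem 2).
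3. On these problems, Consensus ADMM needs $\Omega(n\log(1/\epsilon))$ iterations from a suitable initial point. This holds for every fixed penalty and every fixed relaxation $\alpha\le1-C/n$, where $\alpha=1$ would be the full Peaceman–Rachford step (Theorem 3).

Thus Theorem 1 is tight up to a constant (Corollary 1). The factor of two fails by an unbounded amount, even for large $K$ and optimally chosen constant ADMM parameters. The proof of Theorem 1 combines two classical estimates. The main new ingredient is the example, and we know of no earlier separation of this kind.

**Organization:** Section II recalls both methods and explains why quadratic examples do not suffice. Section III gives the construction, and Section IV proves the three theorems. Section V concludes. The appendix treats the two update orders of Consensus ADMM.

**Notations:** A superscript $k$ is an iteration index, and $(\cdot)^+$ is the next iterate. A bar denotes the average over agents. Norms are Euclidean or spectral. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm i$ for the imaginary unit.

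## II. Background and Motivation

### A. Preliminaries of Reduced Consensus ALADIN

Fix $\rho>0$ and an initial pair $(z,\lambda)$ with $\sum_i\lambda_i=0$. Reduced Consensus ALADIN [1] iterates

$$
\begin{aligned}
x_i^+&=\arg\min_{x}\ f_i(x)+\lambda_i^\top x+\tfrac\rho2\|x-z\|^2, & g_i&=\rho(z-x_i^+)-\lambda_i,\\
z^+&=\tfrac1N\textstyle\sum_i\left(x_i^+-g_i/\rho\right), & \lambda_i^+&=\rho(x_i^+-z^+)-g_i .
\end{aligned}\tag{2}
$$

Put $u_i=z-\lambda_i/\rho$. This is a bijection between such pairs $(z,\lambda)$ and vectors $u\in\mathbb R^{Nn}$. Let $R_i=2(I+\partial f_i/\rho)^{-1}-I$ be the reflected proximal map. Then $x_i^+-g_i/\rho=2x_i^+-u_i=R_i(u_i)$, and (2) becomes

$$
u^+=T(u),\qquad T(u)_i=\frac2N\sum_{j=1}^NR_j(u_j)-R_i(u_i). \tag{3}
$$

Each $R_i$ is nonexpansive, and the remaining operation in (3) is an orthogonal reflection. Hence $T$ is nonexpansive. Its fixed points are the vectors $(z^*-\lambda_i^*/\rho)_i$ given by primal-dual solutions.

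Relaxed Consensus ADMM [8] is the iteration

$$
u^+=S(u),\qquad S=(1-\alpha)I+\alpha T,\qquad 0<\alpha<1. \tag{4}
$$

Both forms of Consensus ADMM discussed in [1] correspond to $\alpha=1/2$; see the appendix. The value $\alpha=1$ gives (2).

We measure the error by $D(u)=\operatorname{dist}(u,\operatorname{Fix}T)$. For a unique solution,

$$
\rho D(u)^2=\sum_{i=1}^N\left(\rho\|z-z^*\|^2+\rho^{-1}\|\lambda_i-\lambda_i^*\|^2\right),
$$

which is the energy function of [1] with $B_i=\rho I$. The function $D$ is convex and does not increase under $T$ or $S$. For a given problem, a given penalty, $\alpha\in(0,1]$ and $\epsilon\in(0,1)$, define

$$
K_\alpha(\epsilon)=\inf\{k\ge1:\ D(S^ku)\le\epsilon\ \text{ whenever }D(u)\le1\}. \tag{5}
$$

### B. Limitations of Quadratic Examples

For quadratic objectives, the standard binomial expansion of (4) justifies the factor of two.

**Proposition 1.** Let the $f_i$ be convex quadratics, and let $K=K_1(\epsilon)<\infty$. Then

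$$
K_\alpha(2\epsilon)\le\left\lceil\frac{K+\sqrt{2K\ln(1/\epsilon)}+2\ln(1/\epsilon)}{\alpha}\right\rceil .
$$

**Proof:** Let $j$ be the right-hand side, and let $X$ be binomial with parameters $(j,\alpha)$. Since $T$ is affine, $S^ju=\mathbb E[T^Xu]$. For $D(u)\le1$, convexity gives $D(S^ju)\le\epsilon+\Pr(X<K)$. By Chernoff's bound,

$$
\Pr(X<K)\le\exp\left(-\frac{(\alpha j-K)^2}{2\alpha j}\right)\le\epsilon .\qquad\blacksquare
$$

For $\alpha=1/2$ and $K\gg\ln(1/\epsilon)$, the bound is $(2+o(1))K$. The additive logarithm is necessary: $f_i(x)=\frac\rho2\|x\|^2$ gives $T=0$ and $S=I/2$.

For a nonlinear map, ADMM iterates need not be averages of ALADIN iterates. They can remain in a region that every ALADIN trajectory leaves. The next section builds such a region.

## III. A Consensus Problem That Separates the Two Methods

### A. The Non-Quadratic Term

Let $J=[1/6,\,2/5]$. Fix a nonnegative $C^\infty$ function $b$, with compact support in $(0,1)$, such that

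$$
b(\tau)=\tau-\tau^2-\tfrac19\qquad\text{in a neighborhood of }J .
$$

This is possible because the polynomial is positive on $J$. For $(\zeta,y)\in\mathbb C\times\mathbb R=\mathbb R^3$, define

$$
\Psi(\zeta,y)=\begin{cases}\frac c2\,y^2\,b\left(|\zeta|^2/y^2\right),&y>0,\\[2pt] 0,&y\le0.\end{cases} \tag{6}
$$

The function $\Psi$ is smooth away from the origin and positively homogeneous of degree two. Its Hessian is therefore bounded there, and its gradient is globally Lipschitz. Fix $c\in(0,1/2]$ so small that $\nabla\Psi$ is $\frac12$-Lipschitz. Since $b$ and $c$ are fixed once, we call constants that depend only on them absolute.

**Lemma 1.**

(a) For all $p\in\mathbb R^3$ and $t\ge0$, we have $\nabla\Psi\left(-t\nabla\Psi(p)\right)=0$.

(b) If $y>0$ and $\tau=|\zeta|^2/y^2\in J$, then $\nabla\Psi(\zeta,y)=\left(\xi(\tau)\zeta,\ \eta(\tau)y\right)$, where

$$
\xi(\tau)=c(1-2\tau),\qquad \eta(\tau)=c\left(\tau^2-\tfrac19\right). \tag{7}
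$$

**Proof:** The gradient vanishes outside the open cone $\mathcal C=\{(\zeta,y):|\zeta|<y\}$, and in particular at the origin. For (a), we may thus assume $p\in\mathcal C$. Euler's identity gives $p^\top\nabla\Psi(p)=2\Psi(p)\ge0$. Any two points of $\mathcal C$ have a positive inner product, so $-t\nabla\Psi(p)\notin\mathcal C$. This proves (a).

Part (b) follows from $\nabla_\zeta\Psi=c\,b'(\tau)\zeta$ and $\partial_y\Psi=c\left(b(\tau)-\tau b'(\tau)\right)y$. $\blacksquare$

### B. The Local Objectives

We attach $\Psi$ to one end of a quadratic chain whose links alternate between two agents. Such chains were used for communication lower bounds by Arjevani and Shamir [13]. Here the chain serves as a delay.

Let $n$ be a multiple of $8$, and put

$$
M=n/4,\qquad P=n/2,\qquad q=1-1/P .
$$

Split $v\in\mathbb R^n$ into cells $v[1],\dots,v[M]\in\mathbb R^4$. Extend $\Psi$ to $\mathbb R^4$ by ignoring the fourth coordinate, and let $E=\operatorname{diag}(-1,-1,-1,1)$. Define

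$$
\begin{aligned}
F_1(v)&=\Psi(v[1])+q\sum_{j=2,4,\dots,M-2}v[j]^\top v[j+1]+\frac q2\,v[M]^\top E\,v[M],\\
F_2(v)&=q\sum_{j=1,3,\dots,M-1}v[j]^\top v[j+1].
\end{aligned}\tag{8}
$$

With $(\cdot)^*$ denoting the convex conjugate, the two objectives are

$$
f_i=G_i^*-\tfrac12\|\cdot\|^2,\qquad G_i=\tfrac14\|\cdot\|^2+\tfrac12F_i . \tag{9}
$$

The terms of each $F_i$ involve disjoint groups of variables. Hence $f_2$ is quadratic, and $f_1$ is quadratic apart from one term in three variables.

**Lemma 2.** The objectives (9) are $\mu$-strongly convex and have $L$-Lipschitz gradients, with $L=1/\mu=n-1$. The unique primal-dual solution is zero. For every $\rho>0$, with $\delta=(\rho-1)/(\rho+1)$,

$$
R_i\left(v+\delta\nabla F_i(v)\right)=\nabla F_i(v)+\delta v\qquad\text{for all }v\in\mathbb R^n. \tag{10}
$$

In particular, $R_i=\nabla F_i$ for the standard penalty $\rho=\sqrt{\mu L}=1$.

**Proof:** Each $\nabla F_i$ is $q$-Lipschitz. Thus $G_i$ is $\frac{1-q}2$-strongly convex and has a $\frac{1+q}2$-Lipschitz gradient. Conjugation inverts and exchanges these constants, which gives

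$$
\mu=\frac{1-q}{1+q}=\frac1{n-1},\qquad L=\frac{1+q}{1-q}=n-1 .
$$

Since $I+\nabla f_i=(\nabla G_i)^{-1}$, we have

$$
\nabla f_i\left(\frac{v+\nabla F_i(v)}2\right)=\frac{v-\nabla F_i(v)}2 . \tag{11}
$$

Taking $v=0$ shows that $\nabla f_i(0)=0$, so the solution is zero.

Now apply (11) at $\frac{2\rho}{\rho+1}v$, and use the positive homogeneity of $\nabla F_i$. The resulting point $x$ satisfies

$$
x+\nabla f_i(x)/\rho=v+\delta\nabla F_i(v),\qquad x-\nabla f_i(x)/\rho=\nabla F_i(v)+\delta v .
$$

The map $R_i$ sends the first vector to the second, which proves (10). $\blacksquare$

**Remark 1.** For $\rho=1$, Reduced Consensus ALADIN moves the cells around a ring without mixing them. An output of $\nabla\Psi$ returns with its sign reversed and is erased by Lemma 1(a). ADMM averages neighboring positions on the ring, which damps an oscillating $\zeta$ more than a slowly varying $y$. This can bring the returning signal back into the cone $\mathcal C$ on every lap.

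## IV. Convergence Analysis

Section IV-A bounds the gain on every convex problem. Sections IV-B and IV-C analyze the two methods on (9), and Section IV-D combines the results.

### A. The Gain on an Arbitrary Convex Problem

**Theorem 1.** For every convex problem (1) with a primal-dual solution, every $\rho>0$, and all $\alpha,\epsilon\in(0,1)$ with $3\epsilon<1$,

$$
K_\alpha(3\epsilon)\le\frac9\alpha\,K_1(\epsilon)\,\left\lceil\log_2(1/\epsilon)\right\rceil .
$$

**Proof:** We use two classical estimates and include their proofs. The first is the usual residual bound for averaged maps. For a fixed point $u^*$,

$$
\|Su-u^*\|^2\le\|u-u^*\|^2-\alpha(1-\alpha)\|u-Tu\|^2 .
$$

The residuals do not increase along (4), because $S$ is nonexpansive. Summing over the iterations gives

$$
\|S^ju-TS^ju\|^2\le\frac{D(u)^2}{\alpha(1-\alpha)(j+1)} . \tag{12}
$$

The second is a discrete form of an estimate from nonlinear semigroup theory [14], [15]:

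$$
d(k,j):=\|T^kv-S^jv\|^2\le\left[(k-\alpha j)^2+\alpha(1-\alpha)j\right]\|v-Tv\|^2 . \tag{13}
$$

For $k=0$ or $j=0$, this follows from the triangle inequality. For $k,j\ge1$, convexity and nonexpansiveness give

$$
d(k,j)\le(1-\alpha)\,d(k,j-1)+\alpha\,d(k-1,j-1).
$$

The bracket in (13) satisfies this recursion with equality, so (13) follows by induction on $j$.

Suppose now that $K=K_1(\epsilon)$ is finite and $D(u)\le1$. Put

$$
j_0=\lfloor8K/\alpha\rfloor,\qquad j_1=\lfloor K/\alpha\rfloor,\qquad v=S^{j_0}u .
$$

We have $0\le K-\alpha j_1\le\min\{1,(1-\alpha)K\}$. Hence the bracket in (13) at $(K,j_1)$ is at most $2(1-\alpha)K$. Also $D(v)\le1$, so $D(T^Kv)\le\epsilon$. Equations (12) and (13) yield

$$
D(S^{j_0+j_1}u)\le\epsilon+\sqrt{\frac{2K}{\alpha(j_0+1)}}\;D(u)\le\epsilon+\tfrac12D(u). \tag{14}
$$

Each such block has at most $9K/\alpha$ iterations. After $l$ blocks the error is at most $2\epsilon+2^{-l}$. Take $l=\lceil\log_2(1/\epsilon)\rceil$. $\blacksquare$

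### B. Finite Termination of Reduced Consensus ALADIN

**Theorem 2.** For the objectives (9) and $\rho=1$, Reduced Consensus ALADIN reaches the exact primal-dual solution within $n$ iterations from every initial point.

**Proof:** By (3) and Lemma 2,

$$
T(u_1,u_2)=\left(\nabla F_2(u_2),\ \nabla F_1(u_1)\right).
$$

Write $(i,j)$ for the position of the cell $u_i[j]$. By (8), one iteration moves every cell one place along the following ring of $P=2M$ positions:

$$
(1,1)\to(2,1)\to(1,2)\to(2,3)\to\cdots\to(1,M)\to(2,M)\to(1,M-1)\to\cdots\to(2,2)\to(1,1). \tag{15}
$$

The move out of $(1,1)$ applies $\nabla\Psi$, and the move out of $(1,M)$ applies $qE$. Every other move multiplies the cell by $q$.

In $2P=n$ iterations, each cell leaves $(1,1)$ twice. If it has the value $p$ on the first occasion, it returns with the value $q^{P-1}E\nabla\Psi(p)=-q^{P-1}\nabla\Psi(p)$. By Lemma 1(a), the second passage maps it to zero. Every move preserves zero, so $T^n=0$. $\blacksquare$

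### C. A Lower Bound for Consensus ADMM

**Theorem 3.** There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ be a multiple of $8$, and take the objectives (9). For every $\rho>0$ and every $\alpha\in(0,\,1-C/n]$, there is an initial point $u^0$ with $D(u^0)=1$ such that (4) satisfies

$$
D(u^k)=r^k\quad\text{for all }k\ge0,\qquad\text{where } r\ge1-\frac{C\alpha}{n}. \tag{16}
$$

The uploads of agent 1 have the same rate: $\|x_1^{k+1}-z^*\|=r^k\|x_1^1-z^*\|>0$.

The problem is independent of $(\rho,\alpha)$. Only the initial point depends on them.

**Proof:** Here $D(u)=\|u\|$. The iteration is positively homogeneous, so any nonzero initial point can be normalized. Set

$$
\ell=\ln(25/c)+2,\qquad s_0=e^{-5\ell-14},\qquad \delta_0=s_0/4,\qquad C=10\ell+34 .
$$

We take $n_0\ge2C$, and enlarge it in Step 3.

*Step 1: Reduction to scalar channels.* Put $m(t)=(t+\delta)/(1+\delta t)$. By (10), on each quadratic block of $F_i$, the map $R_i$ is obtained by replacing each eigenvalue $t$ of $\nabla^2F_i$ by $m(t)$. On one coordinate of a link, it is therefore the matrix

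$$
\mathsf Q=\begin{pmatrix}a_0&a_1\\a_1&a_0\end{pmatrix},\qquad a_0=\frac{\delta(1-q^2)}{1-\delta^2q^2},\qquad a_1=\frac{q(1-\delta^2)}{1-\delta^2q^2}>0,
$$

whose eigenvalues are $m(\pm q)$.

*Channel* $\nu\in\{1,2,3,4\}$ is the vector in $\mathbb R^P$ formed by the $\nu$-th coordinates of all cells of both agents. For a scalar $s$, define the $P\times P$ matrices

$$
\mathsf T_\delta^\pm(s)=\begin{pmatrix}0&\mathsf R_2\\ \mathsf R_1&0\end{pmatrix},\qquad \mathsf R_1=\operatorname{diag}\left(s,\mathsf Q,\dots,\mathsf Q,m(\pm q)\right),\qquad \mathsf R_2=\operatorname{diag}(\mathsf Q,\dots,\mathsf Q).
$$

Suppose that, at a point $u$, the map $R_1$ multiplies the coordinates of $u_1[1]$ by $s_1,\dots,s_4$. Then at this point $T$ acts as $\mathsf T_\delta^-(s_\nu)$ on channels $\nu=1,2,3$, and as $\mathsf T_\delta^+(s_4)$ on channel 4.

An eigenvector $(w_1,w_2)$ of $\mathsf T_\delta^\pm(s)$ with eigenvalue $\theta\ne0$ has $w_1[1]\ne0$. Indeed, $w_1[1]=0$ implies $w_2[1]=0$. Suppose that both entries vanish at cell $j<M$. Let agent $i$ own the link $(j,j+1)$, and let $i'$ be the other agent. The equation for $w_{i'}[j]$ gives $a_1w_i[j+1]=0$, and the equation for $w_{i'}[j+1]$ then gives $\theta w_{i'}[j+1]=0$. By induction the whole vector vanishes, a contradiction.

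*Step 2: The case $|\delta|\ge\delta_0$.* First let $\delta>0$, and consider states supported on channel 4. There $\nabla\Psi=0$. By (10), these states form an invariant subspace on which $T=\mathsf T^+_\delta(\delta)$.

This matrix is nonnegative. It is irreducible because its graph contains the ring (15). It can be written as $\operatorname{diag}(d)\,\Pi$, where $\Pi$ is doubly stochastic, one entry of $d$ equals $\delta$, and the others equal $m(q)\ge q$. The Perron–Frobenius theorem [16] gives a positive eigenvector $w$ with eigenvalue $\sigma>0$. By the weighted arithmetic-geometric mean inequality,

$$
\sigma w_j=d_j\sum_l\Pi_{jl}w_l\ \ge\ d_j\prod_lw_l^{\Pi_{jl}} .
$$

Multiplying over $j$ gives $\sigma^P\ge\delta q^{P-1}\ge\delta_0/e$. Consequently,

$$
\sigma\ge1-\frac{1+\ln(1/\delta_0)}P\ge1-\frac{5\ell+17}P=1-\frac Cn .
$$

Starting at $w$, iteration (4) multiplies the state by $r=1-\alpha+\alpha\sigma$ at every step. This proves (16).

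If $\delta<0$, consider states supported on channel 1. Again $\nabla\Psi=0$, and $T=\mathsf T^-_\delta(\delta)$. Multiplying the entry at position $(i,j)$ by $(-1)^{i+j}$ transforms this matrix into $\mathsf T^+_{|\delta|}(|\delta|)$. Hence it has a positive eigenvalue satisfying the same bound, with a real eigenvector.

*Step 3: Eigenvalues when $|\delta|<\delta_0$.* Let $s_0\le|s|\le1/2$. The matrix $\mathsf T_0^-(s)$ is a weighted cyclic shift along (15). One weight is $s$, one is $-q$, and the others are $q$. Its eigenvalues are the $P$-th roots of $-sq^{P-1}$, and their modulus is

$$
\varrho(s)=\left(|s|q^{P-1}\right)^{1/P}.
$$

As $P\to\infty$, we have $P(1-\varrho(s_0))\to1+\ln(1/s_0)$. We can therefore choose $n_0$ so that

$$
\varrho(s_0)>\tfrac12,\qquad P\left(1-\varrho(s_0)\right)\ge\ln(1/s_0). \tag{17}
$$

A diagonal similarity makes all weights equal to $\pm\varrho(s)$, and hence makes the matrix normal. Along the ring, its diagonal entries drop once by the factor $|s|/\varrho(s)$ and otherwise increase. Its condition number is thus at most $1/s_0$. Moreover,

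$$
\|\mathsf T^-_\delta(s)-\mathsf T^-_0(s)\|\le\max_{t=\pm q}|m(t)-t|=\max_{t=\pm q}\frac{|\delta|(1-t^2)}{1+\delta t}\le\frac{4|\delta|}P\le\frac{s_0}P .
$$

The Bauer–Fike theorem [16] states that if $V^{-1}AV$ is diagonal, then each eigenvalue of $A+X$ lies within $\|V\|\|V^{-1}\|\|X\|$ of an eigenvalue of $A$. Consider the closed discs of radius $1/P$ around the eigenvalues of $\mathsf T_0^-(s)$. They contain the spectrum of every matrix on the segment from $\mathsf T_0^-(s)$ to $\mathsf T_\delta^-(s)$. They are disjoint, because their centers are at least $2\varrho(s)\sin(\pi/P)>2/P$ apart.

By continuity of the spectrum, each disc contains exactly one eigenvalue of $\mathsf T_\delta^-(s)$. This eigenvalue depends continuously on $s$. It is real when the center is real, since the matrix is real.

Finally, $P(1-\varrho(s))\le1+\ln(1/|s|)$. Hence the eigenvalue $\theta$ in the disc around $\varrho(s)e^{\mathrm i\omega}$ satisfies

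$$
|\theta-e^{\mathrm i\omega}|\le\ell/P\qquad\text{whenever } c/25\le|s|\le1/2. \tag{18}
$$

*Step 4: An oscillating mode and a positive mode with the same rate.* We still assume $|\delta|<\delta_0$. Define

$$
h(\theta)=\frac P\alpha\left(1-|1-\alpha+\alpha\theta|\right),\qquad \beta(\omega)=P(1-\alpha)(1-\cos\omega).
$$

The function $h$ is $P$-Lipschitz. Since $1-|1-\alpha+\alpha e^{\mathrm i\omega}|^2=2\alpha(1-\alpha)(1-\cos\omega)$, we have

$$
\beta(\omega)\le h(e^{\mathrm i\omega})\le2\beta(\omega). \tag{19}
$$

Along the angles $\pi/P,\,3\pi/P,\dots,(P-1)\pi/P$, the value of $\beta$ starts below $\pi$ and grows by at most $2\pi$ per step. Its last value is at least $P(1-\alpha)\ge C/2\ge2\ell$. Fix one of these angles with $2\ell\le\beta(\omega)\le2\ell+2\pi$.

From (7) and $|\delta|\le c/24$, we obtain

$$
\frac c{25}\le m(\xi(\tau))\le\frac12\quad(\tau\in J),\qquad -\frac12\le m(\eta(1/6))\le-\frac c{25},\qquad m(\eta(2/5))>0 .
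$$

The function $m(\eta(\tau))$ is increasing, so it equals $-s_0$ at some $\tau_1\in J$. For $\tau\in[1/6,\tau_1]$, Step 3 provides two continuous eigenvalue branches:

- the eigenvalue $\theta(\tau)$ of $\mathsf T^-_\delta(m(\xi(\tau)))$ whose disc has its center at angle $\omega$;
- the positive eigenvalue $\sigma(\tau)$ of $\mathsf T^-_\delta(m(\eta(\tau)))$ whose disc has its center at angle $0$.

By (18) and (19), throughout this interval,

$$
\ell\le h(\theta(\tau))\le5\ell+4\pi .
$$

On the other hand, $h(\sigma)=P(1-\sigma)$ for $\sigma>0$. Equations (18) and (17) therefore give

$$
h(\sigma(1/6))\le\ell,\qquad h(\sigma(\tau_1))\ge\ln(1/s_0)-1=5\ell+13>5\ell+4\pi .
$$

By the intermediate value theorem, $h(\theta(\tau))=h(\sigma(\tau))$ for some $\tau$. Fix this value and drop the argument $\tau$. With $\Lambda=1-\alpha+\alpha\theta$, we have

$$
|\Lambda|=1-\alpha+\alpha\sigma=:r\ \ge\ 1-\frac{(5\ell+4\pi)\alpha}P\ \ge\ 1-\frac{C\alpha}n . \tag{20}
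$$

*Step 5: An exact trajectory of the nonlinear iteration.* Put $\gamma=\sqrt\tau\,(1+\delta\xi)/(1+\delta\eta)$. By Lemma 1(b) and (10), the map $R_1$ acts on the first cell as

$$
(\zeta,y,0)\mapsto\left(m(\xi)\zeta,\ m(\eta)y,\ 0\right)\qquad\text{whenever }|\zeta|=\gamma y>0. \tag{21}
$$

Choose an eigenvector $w\in\mathbb C^P$ for $\theta$ and an eigenvector $w'\in\mathbb R^P$ for $\sigma$. By Step 1, we may normalize them so that $w_1[1]=\gamma$ and $w_1'[1]=1$. Define $u^k$ by its four channels:

$$
u^k=\left(\operatorname{Re}(\Lambda^kw),\ \operatorname{Im}(\Lambda^kw),\ r^kw',\ 0\right).
$$

The first cell of agent 1 has $\zeta=\gamma\Lambda^k$ and $y=r^k$. By (20), it satisfies the condition in (21) for every $k$. Step 1 now gives $S(u^k)=u^{k+1}$. Also $\|u^k\|^2=r^{2k}(\|w\|^2+\|w'\|^2)$, which proves (16).

In both Step 2 and Step 5, the upload $x_1^{k+1}=\frac12\left(u_1^k+R_1(u_1^k)\right)$ is obtained from each channel by a fixed real matrix. In Step 5, channels 1 and 2 use the same matrix. Thus its norm is multiplied by $r$ at each iteration. Its first cell is nonzero, because $u_1^k[1]\ne0$ and the multipliers $\delta$, $m(\xi)$ and $m(\eta)$ exceed $-1$. $\blacksquare$

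**Remark 2.** Both parameter bounds in Theorem 3 have the right order. For $\rho=1$, the map $T$ is a $q$-contraction, so $r\le1-2\alpha/n$. Telescoping also gives

$$
\|S^nu\|=\|S^nu-T^nu\|\le n(1-\alpha)\|u-Tu\|\le2n(1-\alpha)\|u\| .
$$

Hence (16) must fail for $\rho=1$ when $n(1-\alpha)$ is sufficiently small.

**Remark 3.** For fixed $(\rho,\alpha)$, the slow initial point $(z^0,\lambda^0)$ can be moved to the zero initialization used in [1]. It suffices to replace $f_i(x)$ by $f_i(x+z^0)+(\lambda_i^0)^\top x$.

### D. The Largest Possible Gain

Let $W_\alpha(K,\epsilon)$ be the supremum of $K_\alpha(3\epsilon)$ over all convex problems (1) and all penalties for which $K_1(\epsilon)\le K$. The dimension and the number of agents are unrestricted.

**Corollary 1.** If $K\ge n_0+8$, $0<\epsilon\le1/9$ and $0<\alpha\le1-2C/K$, then

$$
\frac{K}{8C\alpha}\ln\frac1\epsilon\ \le\ W_\alpha(K,\epsilon)\ \le\ \frac{9K}{\alpha}\left\lceil\log_2\frac1\epsilon\right\rceil .
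$$

For standard Consensus ADMM, $W_{1/2}(K,\epsilon)=\Theta\left(K\ln(1/\epsilon)\right)$ uniformly over all integers $K\ge1$ and all $\epsilon\le1/9$. With possibly different absolute constants, the lower bounds hold already for two agents with $C^\infty$, strongly convex objectives and Lipschitz gradients.

**Proof:** The upper bound is Theorem 1. For the lower bound, take (9) with $\rho=1$ and with $n$ the largest multiple of $8$ not exceeding $K$. Then $n\ge\max\{n_0,K/2\}$. Theorem 2 gives $K_1(\epsilon)\le K$. Theorem 3 gives $\ln(1/r)\le2C\alpha/n$, so

$$
K_\alpha(3\epsilon)\ge\frac n{2C\alpha}\ln\frac1{3\epsilon}\ge\frac K{8C\alpha}\ln\frac1\epsilon .
$$

For $\alpha=1/2$, the finitely many remaining values of $K$ are covered by $f_i(x)=\frac\rho2\|x\|^2$.

To obtain $C^\infty$ objectives, let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Replace $\Psi$ by

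$$
\Psi_t(p)=\chi(\|p\|/t)\,\Psi(p),\qquad t>0 .
$$

Since $\Psi_t(p)=t^2\Psi_1(p/t)$, one sufficiently small choice of $c$ makes every $\nabla\Psi_t$ $\frac12$-Lipschitz. The objectives (9) then keep the constants $\mu$ and $L$, and they are $C^\infty$ by the inverse function theorem. For $\rho=1$, (11) still gives $R_i=\nabla F_i$.

The new gradient vanishes outside $\mathcal C$ and satisfies $p^\top\nabla\Psi_t(p)\ge0$. Thus Lemma 1(a) and Theorem 2 remain valid. The trajectory in Step 5 has $u_1^k[1]\ne0$ for every $k$, so any prescribed finite part of it is unchanged when $t$ is small enough. $\blacksquare$

## V. Conclusion

We have determined, up to constants, the largest advantage of Reduced Consensus ALADIN over Consensus ADMM on a convex problem, measured from worst-case initial points. The cost of matching $K$ iterations, to within a factor of three in accuracy, is $O(K+\log(1/\epsilon))$ for quadratics and $\Theta(K\log(1/\epsilon))$ in the worst convex case. On the separating example, no fixed penalty and no fixed relaxation $\alpha\le1-C/n$ removes the gap.

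The example has dimension proportional to $K$, its exact termination is proved only for $\rho=\sqrt{\mu L}$, and we have not optimized the constants. Our results leave open whether the same separation occurs in bounded dimension, from typical initial points, or against adaptively chosen ADMM parameters.

## Appendix: The Two Update Orders of Consensus ADMM

Both orders use the local step in (2). Put $w_i=R_i(u_i)=2x_i^+-u_i$. By (3),

$$
\tfrac12\left(u+Tu\right)_i=\bar w+u_i-x_i^+ . \tag{22}
$$

### A. Dual Update Before Aggregation

Here $\lambda_i^+=\lambda_i+\rho(x_i^+-z)=\rho(x_i^+-u_i)$. The new global variable is the average of the vectors $x_i^++\lambda_i^+/\rho$, so $z^+=\bar w$. Hence $u_i^+=z^+-\lambda_i^+/\rho$ equals (22).

### B. Aggregation Before Dual Update

Since $\sum_i\lambda_i=0$, we have $z=\bar u$ and $z^+=\bar x^+$. The update $\lambda_i^+=\lambda_i+\rho(x_i^+-z^+)$ preserves the zero sum and gives

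$$
u_i^+=2\bar x^+-\bar u+u_i-x_i^+ ,
$$

which is again (22). Both orders therefore produce the same $u$- and $x$-iterates as (4) with $\alpha=1/2$.
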